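# Sharp SNR Thresholds for the CP Decomposition of Well-Conditioned Fixed-Rank Tensors from 2, 4, 8, 12, … Noise Moments

Claude

*Autonomous unpublished manuscript*

**Abstract**—First-order error formulas for the Canonical Polyadic (CP) decomposition depend on the noise only through its covariance, but they do not say at which SNR they apply. We determine what can be guaranteed from noise moments alone. Consider a real $M\times M\times M$ tensor of fixed rank with well-conditioned factor matrices, whose components have energy of order $\rho$ times the noise variance. The noise is only assumed to share its moments up to order $k$ with independent zero-mean entries of equal variance and bounded $k$-th moment. For $k=2$ and for every fixed multiple of four, we prove that the minimax relative mean square factor error is, up to constant factors,

$$\min\Big\{1,\ \frac M\rho+\Big(\frac{\tau_k}{\rho}\Big)^{k/2}\Big\},\qquad \tau_2=M^3,\qquad \tau_k=M^{3/2+2/k}\quad(k\ge4),$$

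for all large $M$ and every $\rho>0$. The term $M/\rho$ is the first-order prediction. The other term is invisible to perturbation analysis, and no estimator avoids it, whatever its computational cost. A single polynomial-time semi-algebraic estimator attains the whole curve for all these $k$. The lower bound hides rank-one components in noise whose first $k$ moments are exactly Gaussian. Under the same assumptions, we also locate the breakdown threshold for every fixed tensor order $R\ge3$.

**Index Terms**—CP decomposition, perturbation analysis, higher-order singular value decomposition (HOSVD), threshold effect, minimax lower bounds, tensor invariants.

## I. Introduction

The CP decomposition is a basic model for multi-way data in signal processing and machine learning [2]. When the factor matrices have full column rank, it reduces to eigenvalue problems [3], [4]. The semi-algebraic SECSI framework [5] applies this reduction to noisy data. It compresses the tensor by a truncated HOSVD, solves several diagonalization problems built from the core, and selects one of the resulting estimates.

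Cheema, Balda, Cheng, Haardt, Weiss, and Yeredor [1] derived first-order expressions for the relative mean square factor error (rMSFE) of SECSI. These require nothing of the noise except a zero mean and its second-order moments. They are asymptotic in the SNR, so they leave open how large the SNR must be before such a moment-based prediction can be trusted. It is also open whether a better algorithm could lower that SNR.

Answers are known for noise with independent entries. Let $M$ be the size of each mode, and let $\rho$ be the energy of a component divided by the noise variance. In Gaussian noise, recovery becomes possible at $\rho\asymp M$, and polynomial-time methods succeed from $\rho\asymp M^{3/2}$ on [6]–[8]. A recent treatment of the CP model is [9]. For rank-one signals, Auddy and Yuan [10] reached the latter order, up to logarithms, with i.i.d. heavy-tailed entries. The barrier at $M^{3/2}$ is believed to be computational, and it is proved for restricted classes such as low-degree polynomials [11], [12]. Rigorous consequences of such evidence are studied in [13]. Independence, however, constrains the mixed moments of all orders. It is much stronger than the assumption of [1].

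In this work, only the moments up to order $k$ are constrained. For well-conditioned tensors of fixed rank and $k\in\{2,4,8,12,\dots\}$, we find the minimax rMSFE at every SNR, up to constants. It has two thresholds. Well below the first, every estimator is as bad as a blind guess. The first-order prediction can be guaranteed only above the second. With covariance information alone, the second threshold is infinite: at high SNR the minimax error stays a factor of order $M^2$ above the prediction. With four moments, it lies at an SNR of order one. As $k$ grows, the exponents of both thresholds for $\rho$ decrease to $3/2$. To our knowledge, matching bounds of this kind have not appeared for tensor decompositions.

The upper bound combines known tools. These are higher-order orthogonal iteration [16], analyzed along the lines of [8], [10], a norm bound from [7], and the selection by reconstruction error of [5]. The main difficulty is the lower bound. Hiding structure under limited independence is a familiar idea for random graphs [14], and small discrepancies in low-order moments can be repaired by a small change of distribution [15]. Our hidden components are too strong for such a repair, because they shift some low-degree statistics by order $M$ standard deviations. We use invariants indexed by graphs, an asymmetric and Wick-ordered counterpart of the tensor cumulants of Kunisky, Moore, and Wein [12], where near-orthogonality and additivity of such invariants appear. The new step is to show that all connected invariants of bounded degree can be prescribed simultaneously over a range of order $M$ standard deviations.

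Section II gives the data model and Section III the main result. The upper and lower bounds are proved in Sections IV and V. Section VI treats higher orders, and Section VII concludes. Three lemmas are proved in the appendices.

*Notation*: The symbols $\circ$, $\otimes$, and $\diamond$ denote the outer, Kronecker, and Khatri–Rao products, and $^{+}$ is the pseudo-inverse. The $r$-mode unfolding and product are $[\mathcal A]_{(r)}$ and $\times_r$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_{\rm F}$ for the Frobenius norm. The constants $c,C>0$ may change from line to line. They and the constants in $O(\cdot)$ and $\asymp$ depend only on parameters that are declared fixed, and never on $M$, $\rho$, the signal, or the noise law.

## II. Data Model

We observe

$$\mathcal X=\mathcal X_0+\mathcal N\in\mathbb R^{M\times M\times M},\qquad \mathcal X_0=\sum_{i=1}^d\lambda_i\,\mathbf f_i^{(1)}\circ\mathbf f_i^{(2)}\circ\mathbf f_i^{(3)}.$$

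The rank $d\ge1$ and a number $\kappa>1$ are fixed. The signal is *admissible* at level $\lambda$ if $\lambda\le\lambda_i\le\kappa\lambda$ and each factor matrix $\mathbf F^{(r)}=[\mathbf f^{(r)}_1,\dots,\mathbf f^{(r)}_d]$ has unit columns and smallest singular value at least $1/\kappa$.

Fix an even $k$ and $\beta\ge(k-1)!!$. The noise is *white of order $k$* if its mixed moments up to order $k$ equal those of some tensor with independent zero-mean entries of variance $\sigma^2$ and $k$-th moments at most $\beta\sigma^k$. For $k=2$ this is the model of [1] with covariance $\sigma^2\mathbf I$. In general, it includes white Gaussian noise and all $k$-wise independent noise with such marginals. We put

$$\rho=\lambda^2/\sigma^2,\qquad\text{so that}\qquad \mathrm{SNR}=\frac{\|\mathcal X_0\|_{\rm F}^2}{\sigma^2M^3}\asymp\frac{\rho}{M^3}.$$

By symmetry we consider only the first factor matrix, and write $\mathbf f_i=\mathbf f_i^{(1)}$. After the permutation and scaling ambiguities are resolved, the error measure of [1] becomes

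$$\mathrm{rMSFE}=\mathbb E\{\mathrm{err}\},\qquad \mathrm{err}=\frac1d\min_{\pi\in S_d}\sum_{i=1}^d\sin^2\angle(\hat{\mathbf f}_{\pi(i)},\mathbf f_i)\in[0,1].$$

The minimax error $\mathcal E_k(\rho)$ is the infimum, over all estimators, of the supremum of the rMSFE over admissible signals and noise that is white of order $k$.

Our benchmark is the first-order expression

$$\mathrm{FO}=\frac{M\sigma^2}{d}\sum_{i=1}^d\|\mathbf g_i\|^2\asymp\frac M\rho,\qquad \mathbf g_i=[\mathcal X_0]_{(1)}^+\mathbf f_i=\lambda_i^{-1}\big(\mathbf F^{(2)}\diamond\mathbf F^{(3)}\big)^{+\rm T}\mathbf e_i.$$

The contribution of the subspace perturbation to the rMSFE in [1] is $(1-d/M)\,\mathrm{FO}$. The Gaussian Cramér–Rao bound for the column directions, when the other two factor matrices are known, is $(1-1/M)\,\mathrm{FO}$.

## III. Closed-Form Minimax rMSFE

**Theorem 1.** *Fix $d,\kappa,\beta$ and $k\in\{2,4,8,12,\dots\}$. Let $\tau_2=M^3$ and $\tau_k=M^{3/2+2/k}$ for $k\ge4$. For all sufficiently large $M$ and all $\rho>0$,*

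$$\mathcal E_k(\rho)\asymp\min\Big\{1,\ \frac M\rho+\Big(\frac{\tau_k}\rho\Big)^{k/2}\Big\}.\tag{1}$$

*Moreover, for each $\varepsilon>0$ there are $c_\varepsilon,C_\varepsilon,M_\varepsilon>0$ such that the following hold for $M\ge M_\varepsilon$.*

*(a) For every admissible signal and all noise that is white of order $k$, the estimator in Table II satisfies*

$$\mathrm{rMSFE}\le(1+\varepsilon)\,\mathrm{FO}+C_\varepsilon(\tau_k/\rho)^{k/2}.$$

*(b) If $\rho\le c_\varepsilon\tau_k$, then $\mathcal E_k(\rho)\ge1-\varepsilon$.*

*The lower bounds hold even if the estimator knows the noise law and this law has Gaussian moments up to order $k$.*

Thus estimation breaks down at $\rho\asymp\tau_k$, where the first-order formula still predicts an error of only $M/\tau_k$. For $k\ge4$, the first-order term dominates in (1) exactly when $\rho\ge M^{3k/(2k-4)}$. Table I expresses both thresholds as SNRs.

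**Table I.** Orders of the two SNR thresholds.

| Moments $k$ | Breakdown | Onset of the first-order regime |
|---|---|---|
| $2$ | $1$ | never |
| $4$ | $M^{-1}$ | $1$ |
| $8$ | $M^{-5/4}$ | $M^{-1}$ |
| $12$ | $M^{-4/3}$ | $M^{-6/5}$ |

Theorem 1 does not contradict [1], where a fixed noise law is scaled toward zero. It describes when that limit can be uniform over the noise laws with the given moments. The least favorable law depends on the SNR.

In all proofs we normalize $\sigma=1$, so that $\rho=\lambda^2$.

## IV. Non-Asymptotic Perturbation Analysis

### A. The Estimator

The estimator in Table II has the three stages of SECSI, with a refinement of the subspaces added. Its only inputs are $\mathcal X$ and $d$. If no candidate survives step 4, its output is arbitrary.

**Table II.** The semi-algebraic estimator.

1. Let $\hat{\mathbf U}_r^{(0)}$ contain the $d$ dominant left singular vectors of $[\mathcal X]_{(r)}$, for $r=1,2,3$.
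2. Put $L=\lceil2\log_2M\rceil+1$. For $n=0,\dots,L-1$, let $\hat{\mathbf U}_1^{(n+1)}$ contain the $d$ dominant left singular vectors of $[\mathcal X]_{(1)}(\hat{\mathbf U}_2^{(n)}\otimes\hat{\mathbf U}_3^{(n)})$, and likewise in the other modes. Set $\hat{\mathbf U}_r=\hat{\mathbf U}_r^{(L)}$.
3. Form the core $\hat{\mathcal S}=\mathcal X\times_1\hat{\mathbf U}_1^{\rm T}\times_2\hat{\mathbf U}_2^{\rm T}\times_3\hat{\mathbf U}_3^{\rm T}$. Let $\mathbf S(s)=\hat{\mathcal S}\times_3[1,s,\dots,s^{d-1}]$, with derivative $\dot{\mathbf S}(s)$.
4. For $s=1,\dots,d^3$, skip $s$ unless $\dot{\mathbf S}(s)\mathbf S(s)^{-1}$ exists and has distinct real eigenvalues. Otherwise let $\hat{\mathbf T}_1$ contain its unit eigenvectors, and put $\hat{\mathbf T}_2^{\rm T}=\hat{\mathbf T}_1^{-1}\mathbf S(s)$ and $\hat{\mathbf T}_3=[\hat{\mathcal S}]_{(3)}(\hat{\mathbf T}_1\diamond\hat{\mathbf T}_2)^{+\rm T}$.
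5. Select the candidate whose CP model is closest to $\hat{\mathcal S}$, and return $\hat{\mathbf F}^{(r)}=\hat{\mathbf U}_r\hat{\mathbf T}_r$.

### B. Preliminary Definitions

Let $\mathbf U_r$ be an orthonormal basis of the signal subspace spanned by $\mathbf F^{(r)}$. For $0\le j\le3$, let $\nu_j$ be the maximum of $\langle\mathcal N,\mathbf x_1\circ\mathbf x_2\circ\mathbf x_3\rangle$ over unit vectors, at most $j$ of which lie outside their signal subspaces. Thus $\nu_0\le\nu_1\le\nu_2\le\nu_3$. Define

$$\mathbf W_r=[\mathcal N]_{(r)}[\mathcal N]_{(r)}^{\rm T}-M^2\mathbf I,\qquad \omega=\max_r\|\mathbf W_r\|,\qquad\omega'=\max_r\|\mathbf W_r\mathbf U_r\|,$$

$$\zeta=\max\big\{\nu_2,\ \omega^{1/2},\ (\nu_1\nu_3)^{1/2},\ (\omega'\nu_3)^{1/3}\big\}.$$

**Lemma 1.** *If the noise is white of order $k\in\{2,4,8,12,\dots\}$, then $\mathbb E\nu_0^2\le C$, $\mathbb E\nu_1^2\le CM$, and $\mathbb E\zeta^k\le C\tau_k^{k/2}$.*

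*Proof:* See Appendix A.

**Lemma 2.** *Let $\tilde{\mathcal S}\in\mathbb R^{d\times d\times d}$ be admissible at level $\lambda/2$ with $2\kappa$ in place of $\kappa$. If $\|\hat{\mathcal S}-\tilde{\mathcal S}\|_{\rm F}\le\delta\lambda$ with $\delta\le c$, then the columns selected in step 5 are, up to permutation, within angle $C\delta$ of the factor columns of $\tilde{\mathcal S}$.*

*Proof:* See Appendix B.

### C. Perturbation of the Factor Matrix Estimates

**Lemma 3.** *Suppose that $\zeta\le\epsilon\lambda$ with $\epsilon\le c$, and put $\nu=\nu_1+\zeta/M^2$. Then, after a permutation of the columns,*

$$\sin\angle(\hat{\mathbf f}_i,\mathbf f_i)\le\|[\mathcal N]_{(1)}\mathbf g_i\|+C(\nu_0+\epsilon\nu)/\lambda.$$

*Proof:* Let $e_n$ be the largest sine of a principal angle between $\hat{\mathbf U}_r^{(n)}$ and $\mathbf U_r$, over all $r$. Put $\eta=\nu_1/\lambda+\omega'/\lambda^2$. The definition of $\zeta$ gives

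$$\eta\le2\zeta/\lambda\le2\epsilon,\qquad\nu_3\eta\le2\epsilon\lambda.\tag{2}$$

The $d$ nonzero singular values of each $[\mathcal X_0]_{(r)}$ are of order $\lambda$.

*Initialization.* We have $[\mathcal X]_{(r)}[\mathcal X]_{(r)}^{\rm T}-M^2\mathbf I=[\mathcal X_0]_{(r)}[\mathcal X_0]_{(r)}^{\rm T}+\boldsymbol\Delta$, where

$$\|\boldsymbol\Delta\|\le C\lambda\nu_1+\omega\le C\epsilon\lambda^2,\qquad\|\boldsymbol\Delta\mathbf U_r\|\le C\lambda\nu_1+\omega'.$$

The first bound leaves a spectral gap of order $\lambda^2$. The $\sin\Theta$ theorem [17] bounds the subspace error by the residual $\|\boldsymbol\Delta\mathbf U_r\|$ divided by this gap. Hence $e_0\le C_0\eta$.

*Iteration.* Let $\mathbf K=\hat{\mathbf U}_2^{(n)}\otimes\hat{\mathbf U}_3^{(n)}$, and split $\mathbf Y=[\mathcal X]_{(1)}\mathbf K=\mathbf Y_0+\mathbf E$ into signal and noise. If $e_n\le1/2$, then $\mathbf Y_0$ has the column space of $\mathbf U_1$, and its $d$-th singular value is at least $c\lambda$. Splitting each column of $\hat{\mathbf U}_2^{(n)}$ and $\hat{\mathbf U}_3^{(n)}$ along its signal subspace gives

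$$\|\mathbf E\|\le C(\nu_1+\nu_2e_n+\nu_3e_n^2).$$

Let $\mathbf Q$ project onto the orthogonal complement of $\hat{\mathbf U}_1^{(n+1)}$. Then $\|\mathbf Q\mathbf Y\|\le\|\mathbf E\|$, so $\|\mathbf Q\mathbf Y_0\|\le2\|\mathbf E\|$. The other modes behave in the same way, and therefore

$$e_{n+1}\le C_1(\nu_1+\nu_2e_n+\nu_3e_n^2)/\lambda.$$

Put $C_2=\max\{C_0,2C_1\}$. If $e_n\le C_2\eta$, then $\nu_2+\nu_3e_n\le C\epsilon\lambda$ by (2). For small $\epsilon$ this yields $e_{n+1}\le C_1\nu_1/\lambda+e_n/2\le C_2\eta$. By induction these inequalities hold for all $n$. Since $2^{L-1}\ge M^2$, the number $e=\max\{e_{L-1},e_L\}$ satisfies

$$e\le C\nu/\lambda\le C\epsilon,\qquad\nu_2e+\nu_3e^2\le C\epsilon\nu.\tag{3}$$

*Last iteration.* Take $n=L-1$ and $\mathbf h=\mathbf K^{\rm T}\mathbf g_i$. Then $\|\mathbf E\|\le C\nu$, and

$$\mathbf Q\mathbf f_i=\mathbf Q(\mathbf f_i-\mathbf Y_0\mathbf h)+\mathbf Q\mathbf Y\mathbf h-\mathbf Q\mathbf E\mathbf h.$$

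The vector $\mathbf f_i-\mathbf Y_0\mathbf h=[\mathcal X_0]_{(1)}(\mathbf I-\mathbf K\mathbf K^{\rm T})\mathbf g_i$ lies in the signal subspace and has norm at most $Ce$. So the first term has norm at most $Ce^2$.

Next, $\mathbf g_i=[\mathcal X_0]_{(1)}^{\rm T}\mathbf x$ with $\|\mathbf x\|\le C/\lambda^2$. The second term is then $\mathbf Q\mathbf Y(\mathbf Y-\mathbf E)^{\rm T}\mathbf x$. As $\mathbf Q$ commutes with $\mathbf Y\mathbf Y^{\rm T}$, its norm is at most $2\|\mathbf E\|^2\|\mathbf x\|\le C\nu^2/\lambda^2$.

Finally, $\mathbf E\mathbf h=[\mathcal N]_{(1)}\mathbf K\mathbf K^{\rm T}\mathbf g_i$ differs from $[\mathcal N]_{(1)}\mathbf g_i$ by at most $C(\nu_2e+\nu_3e^2)/\lambda$. With (3) we obtain

$$\|\mathbf Q\mathbf f_i\|\le\|[\mathcal N]_{(1)}\mathbf g_i\|+C\epsilon\nu/\lambda.\tag{4}$$

*Core.* The signal part of $\hat{\mathcal S}$ has factor matrices $\hat{\mathbf U}_r^{\rm T}\mathbf F^{(r)}$. After normalization it meets the hypothesis of Lemma 2. The noise part has norm at most $C\sum_{j=0}^3\nu_je^j\le C(\nu_0+\epsilon\nu)\le C\epsilon\lambda$. So $\hat{\mathbf f}_i$ is within angle $C(\nu_0+\epsilon\nu)/\lambda$ of $(\mathbf I-\mathbf Q)\mathbf f_i$. Together with (4), this proves the lemma. ∎

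*Proof of Theorem 1(a):* By Lemma 1 and Markov's inequality, the event $\zeta>\epsilon\lambda$ has probability at most $C\epsilon^{-k}(\tau_k/\rho)^{k/2}$. On this event we use $\mathrm{err}\le1$.

Whiteness gives $\mathbb E\|[\mathcal N]_{(1)}\mathbf g_i\|^2=M\|\mathbf g_i\|^2$, and Lemma 1 gives $\mathbb E\nu^2\le CM$. By Lemma 3 and Minkowski's inequality, the complementary event contributes at most

$$\Big(\sqrt{\mathrm{FO}}+C\,\frac{1+\epsilon\sqrt M}\lambda\Big)^2\le\big(1+C\epsilon+CM^{-1/2}\big)^2\,\mathrm{FO}.$$

Choosing $\epsilon$ small and $M$ large proves (a), and hence the upper bound in (1). ∎

## V. Lower Bound for All Estimators

Subsections A–C are written for a fixed tensor order $R\ge3$, with the evident extension of the data model. Theorem 1 needs only $R=3$.

### A. Decoy Components

Let $\theta_1,\theta_2,\dots$ be independent rank-one tensors, each the outer product of $R$ independent uniform unit vectors. We say that the noise *contains $m$ decoys with probability $p$* if

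$$\mathcal N=\mathcal N'+\xi\lambda\sum_{i=d+1}^{d+m}\theta_i,$$

where $\xi\in\{0,1\}$, $\Pr\{\xi=1\}=p$, and $(\xi,\mathcal N')$ is independent of the $\theta_i$.

**Lemma 4.** *Fix $m$. Under such noise, every estimator has worst-case rMSFE at least $p\,\big(\frac m{d+m}-o(1)\big)$, where $o(1)\to0$ as $M\to\infty$, uniformly in $p$, $\lambda$, and the law of $\mathcal N'$.*

*Proof:* Draw $\mathcal X_0=\lambda\sum_{i\le d}\theta_i$. It is admissible with probability $1-o(1)$, independently of $\xi$. Let $\mathbf A=[\mathbf a_1,\dots,\mathbf a_{d+m}]$ collect the first-mode vectors of the $\theta_i$, and let $\hat{\mathbf P}$ project onto the span of the $d$ estimated columns. Then $\mathrm{err}\ge1-\frac1d\sum_{i\le d}\|\hat{\mathbf P}\mathbf a_i\|^2$. Given $\xi=1$, the observation is symmetric in all $d+m$ terms. Hence

$$\mathbb E\{\mathrm{err}\mid\xi=1\}\ge1-\frac{\mathbb E\{\|\hat{\mathbf P}\mathbf A\|_{\rm F}^2\mid\xi=1\}}{d+m}\ge1-\frac{d\,\mathbb E\|\mathbf A\|^2}{d+m}.$$

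Finally, $\mathbb E\|\mathbf A\|^2\to1$, and discarding the inadmissible signals lowers this conditional expectation by $o(1)$. ∎

It remains to choose $\mathcal N'$ so that it cancels the effect of the decoys on every moment up to order $k$.

### B. Prescribing the Invariants of a Tensor

A *graph* $\Gamma$ is a set of $|\Gamma|$ vertices with $R$ perfect matchings, regarded as edges of $R$ colors. Place a copy of $\mathcal N$ at each vertex, and contract the $r$-th indices along the edges of color $r$. This defines a polynomial $I_\Gamma(\mathcal N)$, with $I_\emptyset=1$. By the first fundamental theorem for the orthogonal group [18], the $I_\Gamma$ with $|\Gamma|\le k$ span the polynomials of degree at most $k$ that are invariant under orthogonal transformations of the modes. So do their normalized Wick-ordered versions

$$Z_\Gamma=M^{-R|\Gamma|/4}\exp(-\tfrac12\nabla^2)\,I_\Gamma,$$

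where $\nabla^2$ is the Laplacian in the entries of $\mathcal N$.

To *contract* a pair of vertices $\{u,v\}$, delete both. In each color, record a loop if they were adjacent, and otherwise join their two neighbors by a new edge. Let $\pi$ be a set of $|\pi|$ disjoint pairs. Contracting all of them, in any order, gives a graph $\Gamma/\pi$ and $\ell(\pi)$ loops. Put

$$\gamma(\pi)=\ell(\pi)-R|\pi|/2.$$

A product of Wick products is the sum, over all partial pairings between different factors, of the covariances of the pairs times the Wick product of the remaining variables [19, Ch. 3]. Each loop contributes a free index, and thus a factor $M$. For $\Gamma=\Gamma_0\sqcup\dots\sqcup\Gamma_j$ this gives the polynomial identity

$$Z_{\Gamma_0}\cdots Z_{\Gamma_j}=\sum_\pi M^{\gamma(\pi)}Z_{\Gamma/\pi},\tag{5}$$

where no pair of $\pi$ lies within a single $\Gamma_i$.

**Lemma 5.** *Let $\pi$ be as in (5).*

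*(i) If $j=1$, then $\gamma(\pi)\le0$. Suppose also that $\Gamma_0$ is connected and $\pi\ne\emptyset$. Then $\gamma(\pi)=0$ if $\pi$ is a color-preserving isomorphism of $\Gamma_0$ onto a component of $\Gamma_1$, and $\gamma(\pi)\le-1$ otherwise.*

*(ii) If all $\Gamma_i$ are connected and $\pi$ joins $\Gamma_0$ to each of $\Gamma_1,\dots,\Gamma_j$, then $\gamma(\pi)\le1-j$.*

*Proof:* See Appendix C.

Let $\mathcal N_{\rm G}$ be standard white Gaussian noise. Wick ordering gives $\mathbb EZ_\Gamma(\mathcal N_{\rm G})=0$ for $\Gamma\ne\emptyset$. Then (5) and Lemma 5(i) give

$$\mathbb EZ_\Gamma(\mathcal N_{\rm G})^2\le|\Gamma|!.\tag{6}$$

Let $\mathcal C$ be the finite set of isomorphism classes of nonempty connected graphs with at most $k$ vertices. Write $\mathbf Z=(Z_G)_{G\in\mathcal C}$, and let $a_G$ be the number of automorphisms of $G$. By (6), $\mathbf Z(\mathcal N_{\rm G})$ is typically of order one. The next lemma is the key step of the construction.

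**Lemma 6.** *There is $c_0>0$ such that, for large $M$, every point of $[-c_0M,c_0M]^{\mathcal C}$ is the value of $\mathbf Z$ at some real tensor.*

*Proof:* For $\mathbf u\in\mathbb R^{\mathcal C}$, consider the random polynomial map

$$\Psi(\mathbf u)=\frac1M\,\mathbf Z\Big(\mathcal N_{\rm G}+M\sum_{H\in\mathcal C}u_H\nabla Z_H(\mathcal N_{\rm G})\Big).$$

Its constant term is $O(1/M)$ in $L^2$. By Taylor's formula, the terms of degree $j\ge1$ in its $G$-th coordinate are

$$\frac{M^{j-1}}{j!}\,D^jZ_G[\nabla Z_{H_1},\dots,\nabla Z_{H_j}]\;u_{H_1}\cdots u_{H_j}.$$

Differentiating a Wick product deletes one of its factors. Therefore $D^jZ_G[\nabla Z_{H_1},\dots,\nabla Z_{H_j}]$ has the expansion (5) for $G,H_1,\dots,H_j$, with each $\pi$ weighted by the number of ways to select, for every $i$, a pair of $\pi$ that joins $G$ to $H_i$.

By Lemma 5(ii) and (6), this quantity is $O(M^{1-j})$ in $L^2$. So all coefficients of $\Psi$ are bounded in $L^2$. By Lemma 5(i), the linear part of $\Psi$ is $\mathrm{Diag}(|G|a_G)+O(1/M)$ in $L^2$.

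There are boundedly many coefficients. By Markov's inequality, one realization of $\mathcal N_{\rm G}$ satisfies all these bounds, with larger constants. For this realization,

$$\Psi(\mathbf u)=\Psi(\mathbf 0)+\mathbf D\mathbf u+\psi(\mathbf u),$$

where $\|\Psi(\mathbf 0)\|\le C/M$, $\|\mathbf D^{-1}\|\le C$, $\psi(\mathbf 0)=\mathbf 0$, and the Jacobian of $\psi$ has norm at most $C\|\mathbf u\|$ on the unit ball. If $\|\mathbf y\|$ is below a small constant and $M$ is large, then $\mathbf u\mapsto\mathbf D^{-1}(\mathbf y-\Psi(\mathbf 0)-\psi(\mathbf u))$ is a contraction of a small fixed ball into itself. Its fixed point solves $\Psi(\mathbf u)=\mathbf y$. ∎

### C. Exact Matching of the Moments

Give the variable $z_G$ the weight $|G|$, and let $\mathcal P$ be the space of polynomials in $\mathbf z=(z_G)_{G\in\mathcal C}$ of weighted degree at most $k$. This space does not depend on $M$. If $\Gamma$ has $n_G$ components isomorphic to $G$, let

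$$H_\Gamma(\mathbf z)=\prod_{G\in\mathcal C}\mathrm{He}_{n_G}(z_G;a_G),$$

where $\mathrm{He}_n(\cdot\,;a)$ is the monic Hermite polynomial for variance $a$. The $H_\Gamma$ with $|\Gamma|\le k$ form a basis of $\mathcal P$. By (5) and Lemma 5(i),

$$Z_GZ_\Gamma=Z_{G\sqcup\Gamma}+n_Ga_GZ_{\Gamma-G}+\sum_{|\Gamma'|<|G|+|\Gamma|}O(1/M)\,Z_{\Gamma'}.$$

Without the last sum, this is the Hermite recurrence. Induction on $|\Gamma|$ gives

$$Z_\Gamma=H_\Gamma(\mathbf Z)+M^{-1}r_\Gamma(\mathbf Z),\tag{7}$$

where $r_\Gamma$ has bounded coefficients and weighted degree less than $|\Gamma|$.

Hence every invariant of degree at most $k$ equals $q(\mathbf Z)$ for some $q\in\mathcal P$. This $q$ is unique by Lemma 6, and we identify the two. Taking expectations in (7) also shows that $\mathbb Eq(\mathbf Z(\mathcal N_{\rm G}))$ converges to the expectation of $q$ under independent centered Gaussians with variances $a_G$.

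Put

$$t=\rho/M^{R/2},\qquad\bar t=\max\{1,t\},\qquad\boldsymbol\mu=(t^{|G|/2})_{G\in\mathcal C}.$$

Let $\|q\|_*$ be the sum of the absolute coefficients of $q$, where the coefficient of a monomial of weighted degree $n$ is multiplied by $\bar t^{\,n/2}$. We use the same symbol for the induced operator norm. Define the operators

$$(\mathsf T_{\mathbf y}q)(\mathbf z)=q(\mathbf z+\mathbf y),\qquad(\mathsf Sq)(\mathbf Z(\mathcal N))=\mathbb E_\theta\,q(\mathbf Z(\mathcal N+\lambda\theta)).$$

If $|y_G|\le C\bar t^{\,|G|/2}$ for all $G$, then $\|\mathsf T_{\mathbf y}\|_*=O(1)$. Adding a decoy acts almost as such a shift.

**Lemma 7.** $\|\mathsf S-\mathsf T_{\boldsymbol\mu}\|_*=O(1/M)$*, uniformly in $t>0$.*

*Proof:* Expand $I_\Gamma(\mathcal N+\lambda\theta)$ according to the set $V$ of vertices that carry $\theta$. Only even sizes $|V|=2n$ survive the expectation. The moment tensor of order $2n$ of a uniform unit vector is the sum over perfect matchings of products of Kronecker deltas, divided by $M(M+2)\cdots(M+2n-2)$.

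We therefore sum over one perfect matching of $V$ for each color. Each choice produces some number $\ell$ of loops and a graph $\Gamma'$ on the remaining vertices. Translations commute with Wick ordering, so this choice contributes

$$t^nM^{\ell-Rn}\big(1+O(1/M)\big)Z_{\Gamma'}$$

to $\mathsf SZ_\Gamma$. Every loop uses at least one of the $Rn$ chosen pairs. Thus $\ell\le Rn-1$, unless $V$ is a union of components and the chosen matchings are those of $\Gamma$, in which case $\ell=Rn$. Consequently,

$$\Big\|\mathsf SZ_\Gamma-\sum_Vt^{|V|/2}Z_{\Gamma-V}\Big\|_*\le C\,\bar t^{\,|\Gamma|/2}/M,$$

where $V$ runs over the unions of components. The binomial formula for Hermite polynomials reads $\mathsf T_{\boldsymbol\mu}H_\Gamma=\sum_Vt^{|V|/2}H_{\Gamma-V}$.

Let $\mathsf J$ be the linear map $H_\Gamma\mapsto Z_\Gamma$. We have shown that $\|\mathsf S\mathsf J-\mathsf J\mathsf T_{\boldsymbol\mu}\|_*=O(1/M)$. By (7), $\|\mathsf J-\mathsf{Id}\|_*=O(1/M)$, and the claim follows. ∎

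**Proposition 1.** *Fix an even $k$ and $m\ge1$. There is $c_1>0$ such that the following holds for large $M$. If $p\in(0,1]$ and*

$$p\,\bar t^{\,k/2}\le c_1M,\qquad\bar t^{\,k/4}\le c_1M,\tag{8}$$

*then some noise has exactly the moments of $\mathcal N_{\rm G}$ up to order $k$ and contains $m$ decoys with probability $p$.*

*Proof:* Call $G$ *small* if $|G|\le k/2$, and *big* otherwise. Split $\boldsymbol\mu=\boldsymbol\mu^{\rm s}+\boldsymbol\mu^{\rm b}$ accordingly. We cancel the shift of the small invariants whenever the decoys are present, and that of the big invariants only on average.

Let $\Omega\subset\mathbb R^{\mathcal C}$ be the product Gauss–Hermite grid for the variances $a_G$, with $k+1$ nodes per coordinate. For $\mathbf z\in\Omega$ and $\xi\in\{0,1\}$, choose a tensor $\mathcal B_{\mathbf z,\xi}$ with

$$\mathbf Z(\mathcal B_{\mathbf z,\xi})=\mathbf z-pm\boldsymbol\mu^{\rm b}-\xi m\boldsymbol\mu^{\rm s}.$$

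For small $c_1$ this is possible by (8) and Lemma 6.

Draw $\xi$ with $\Pr\{\xi=1\}=p$, and independently draw $\mathbf z$ with probabilities $w_{\mathbf z}$ to be chosen. Let $\mathcal N'$ be $\mathcal B_{\mathbf z,\xi}$ multiplied in each mode by an independent uniform orthogonal matrix. Obtain $\mathcal N$ by adding the $m$ decoys if $\xi=1$. For $q\in\mathcal P$,

$$\mathbb E\{q(\mathbf Z(\mathcal N))\mid\mathbf z\}=(1-p)\,q(\mathbf z-pm\boldsymbol\mu^{\rm b})+p\,(\mathsf S^mq)(\mathbf z-pm\boldsymbol\mu^{\rm b}-m\boldsymbol\mu^{\rm s}).$$

If $\mathsf S^m$ is replaced by $\mathsf T_{m\boldsymbol\mu}$, the right side becomes

$$(1-p)\,q(\mathbf z-pm\boldsymbol\mu^{\rm b})+p\,q\big(\mathbf z+(1-p)m\boldsymbol\mu^{\rm b}\big)=q(\mathbf z).$$

This equality holds because a product of two big variables has weight above $k$, so that $q$ is jointly affine in them. By Lemma 7, the error of the replacement is a polynomial in $\mathbf z$ of norm $O(p\|q\|_*/M)$. Hence, for every monomial $q\in\mathcal P$ and every $\mathbf z\in\Omega$,

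$$\mathbb E\{q(\mathbf Z(\mathcal N))\mid\mathbf z\}=q(\mathbf z)+O(p\,\bar t^{\,k/2}/M)=q(\mathbf z)+O(c_1).\tag{9}$$

We now impose, for all these monomials, the linear equations

$$\sum_{\mathbf z\in\Omega}w_{\mathbf z}\,\mathbb E\{q(\mathbf Z(\mathcal N))\mid\mathbf z\}=\mathbb Eq(\mathbf Z(\mathcal N_{\rm G})).\tag{10}$$

By (9), as $c_1\to0$ and $M\to\infty$, this system tends to a fixed one. The Gauss–Hermite weights are a strictly positive solution of the limit system. Its matrix has full row rank, because no nonzero element of $\mathcal P$ vanishes on $\Omega$. Therefore (10) has a positive solution for small $c_1$ and large $M$. The equation for $q=1$ makes it a probability vector.

Thus $\mathcal N$ and $\mathcal N_{\rm G}$ give the same expectation to every invariant of degree at most $k$. Both laws are invariant under orthogonal transformations of the modes. Averaging over this group extends the equality to all polynomials of degree at most $k$. ∎

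For $k=2$, a direct construction is stronger. Since $\theta_i$ has mean zero and covariance $M^{-R}\mathbf I$, the noise

$$\mathcal N=\big(1-pm\rho/M^R\big)^{1/2}\mathcal N_{\rm G}+\xi\lambda\sum_{i=d+1}^{d+m}\theta_i\tag{11}$$

is white of order two whenever $pm\rho\le M^R$.

### D. Completion of the Proof of Theorem 1

We return to $R=3$. For $k\ge4$ we have $(\tau_k/\rho)^{k/2}=M/t^{k/2}$.

*Part (b).* Choose $m$ with $d/(d+m)\le\varepsilon/2$. If $c_\varepsilon$ is small and $\rho\le c_\varepsilon\tau_k$, then $p=1$ is allowed in (11) for $k=2$, and in (8) for $k\ge4$. Lemma 4 gives (b).

*The first-order term.* We show that Gaussian noise already forces

$$\mathcal E_k(\rho)\ge c\min\{1,M/\rho\}.\tag{12}$$

Put $n=M-d$ and $\alpha^2=\min\{1,n/\rho\}$. Take $\lambda_i=\lambda$ and $\mathbf f_i^{(r)}=\mathbf e_i$, except for

$$\mathbf f_1^{(1)}=\sqrt{1-\alpha^2}\,\mathbf e_1+\frac\alpha{\sqrt n}\sum_{j>d}s_j\mathbf e_j,$$

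with independent uniform signs $s_j$. All factor matrices have orthonormal columns. Each sign enters one entry of $\mathcal X$, with amplitude at most one. The signs are therefore independent given $\mathcal X$, and $\mathbb E\,\mathrm{Var}(s_j\mid\mathcal X)\ge c$. Let $\boldsymbol\Sigma$ be the posterior covariance of $\mathbf f_1$, so that $\|\boldsymbol\Sigma\|\le\alpha^2/n$. With $\hat{\mathbf P}$ as in Lemma 4,

$$d\,\mathbb E\{\mathrm{err}\}\ge\mathbb E\,\mathrm{tr}\{(\mathbf I-\hat{\mathbf P})\boldsymbol\Sigma\}\ge\alpha^2(c-d/n).$$

This proves (12).

*The threshold term.* It remains to prove

$$\mathcal E_k(\rho)\ge c\min\{1,(\tau_k/\rho)^{k/2}\}.\tag{13}$$

We use Lemma 4 with $m=1$. For $k=2$, take $p=\min\{1,M^3/\rho\}$ in (11). For $k\ge4$ and $\bar t^{\,k/4}\le c_1M$, take $p=\min\{1,c_1M/\bar t^{\,k/2}\}$ in Proposition 1.

In the remaining cases, $k\ge4$ and $t^{k/4}>c_1M$. Note that

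$$\Big(\frac{\tau_k}\rho\Big)^{k/2}=\frac M\rho\cdot\frac{M^{3/2}}{t^{k/2-1}}.$$

If $k\ge8$, then $t^{k/2-1}\ge cM^{2-4/k}\ge cM^{3/2}$, so (13) follows from (12). The same holds if $k=4$ and $t>M^{3/2}$.

This leaves $k=4$ and $c_1M<t\le M^{3/2}$. Let $\Theta$ be the graph with two vertices, so that $Z_\Theta=M^{-3/2}(\|\mathcal N\|_{\rm F}^2-M^3)$. We have to arrange

$$\mathbb EZ_\Theta=0,\qquad\mathbb EZ_\Theta^2=2,\qquad\mathbb EZ_G=0\quad(G\in\mathcal C,\ |G|=4).\tag{14}$$

The tensor $\mathcal N_1=(1-\rho/M^3)^{1/2}\mathcal N_{\rm G}+\lambda\theta$ is white of order two, so $\mathbb EZ_\Theta(\mathcal N_1)=0$. Its squared norm has variance at most $2M^3+4\rho$, so $v:=\mathbb EZ_\Theta(\mathcal N_1)^2\le6$.

For centered white noise, the expectation of a Wick product of four entries is their joint cumulant. Only $\lambda\theta$ contributes to this cumulant. Contracting the fourth cumulant of $\theta$ along $G$ gives $1$ minus three terms in $[0,1]$. Therefore $|\mathbb EZ_G(\mathcal N_1)|\le2\rho^2/M^3=2t^2$.

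Let $p=c_0M/(4t^2)=O(1/M)$. With probability $p$, take $\mathcal N=\mathcal N_1$. Otherwise take a uniformly rotated tensor with

$$Z_\Theta=\pm\sqrt{\frac{2-pv}{1-p}},\qquad Z_G=-\frac{p\,\mathbb EZ_G(\mathcal N_1)}{1-p},$$

where the sign is uniform. Such tensors exist by Lemma 6. This noise is invariant, satisfies (14), and contains a decoy with probability $p\asymp(\tau_4/\rho)^2$. Hence (13) holds in all cases, and Theorem 1 is proved. ∎

## VI. Extension to $R$-Way Tensors

For higher orders we determine the breakdown threshold, though not the whole error curve.

**Theorem 2.** *Fix $R\ge3$, $d,\kappa,\beta$, and $k\in\{2,4,8,12,\dots\}$, and consider the model of Section II with $R$ modes of size $M\to\infty$. Put $\tau=M^R$ for $k=2$, and $\tau=M^{R/2+2/k}$ otherwise. If $\rho/\tau\to0$, the minimax rMSFE tends to $1$. If $\rho/\tau\to\infty$, it tends to $0$, and this is achieved by a truncated HOSVD followed by an algebraic decomposition of the core.*

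*Proof:* The first claim follows from Lemma 4 with $p=1$ and arbitrarily large fixed $m$, using (11) or Proposition 1.

For the second claim, define $\nu_0,\dots,\nu_R$, $\omega$, and $\omega'$ as before, with $M^{R-1}\mathbf I$ subtracted in $\mathbf W_r$. As in Lemma 3, the HOSVD subspace error is $e_0\le C(\nu_1/\lambda+\omega'/\lambda^2)$ once $\nu_1/\lambda$ and $\omega/\lambda^2$ are small. The noise in the core has norm at most $C\sum_j\nu_je_0^j$. The following stochastic orders are uniform over the model.

For $k=2$, we have $\nu_j\le\|\mathcal N\|_{\rm F}=o_P(\lambda)$ and $\omega'\le\omega=o_P(\lambda^2)$. For $k\ge4$, Appendix A gives

$$\omega=O_P(\tau),\qquad\omega'=O_P(M^{R/2}),\qquad\nu_1=O_P(M^{1/2}),\qquad\nu_j=O_P(M^{R/4+j/k}).$$

Hence $e_0=o_P(M^{-2/k})$, and the noise in the core is $O_P(M^{R/4})$. In both cases, $e_0=o_P(1)$ and the noise in the core is $o_P(\lambda)$.

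Merge modes $3,\dots,R$ of the core, and compress the merged mode to dimension $d$ by an SVD. A Khatri–Rao product of matrices with unit columns has smallest singular value at least that of any factor. The result is therefore within $o_P(\lambda)$ of a tensor to which Lemma 2 applies. Thus $\mathrm{err}\to0$ in probability, and in mean because it is bounded. ∎

In this model, the truncated HOSVD used by SECSI is thus already optimal for the order of the breakdown threshold.

## VII. Conclusions

For well-conditioned 3-D tensors of fixed rank and $k\in\{2,4,8,12,\dots\}$, we have determined up to constants the best rMSFE that $k$ noise moments can guarantee. It consists of the first-order term and a threshold term, which comes from rank-one components that the noise can conceal. A semi-algebraic estimator attains it without knowing $k$ or the noise level. The covariance alone never guarantees first-order accuracy at high SNR, whereas four moments do so from an SNR of order one.

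For $k=6,10,14,\dots$, Proposition 1 and Theorem 1 only place the breakdown threshold between $M^{3/2+2/k}$ and $M^{3/2+2/(k-2)}$. Growing rank, colored noise, and the full error curve for $R\ge4$ also remain open.

## Appendix A: Proof of Lemma 1

The bounds on $\mathbb E\nu_0^2$ and $\mathbb E\nu_1^2$ follow by expanding in the bases $\mathbf U_r$ and using whiteness. For $k=2$, it suffices to note that $\zeta^2\le\|\mathcal N\|_{\rm F}^2+M^2$. Now let $k$ be a multiple of four, so that $h=k/2$ is even. We prove

$$\mathbb E\nu_1^k\le CM^{k/2},\qquad\mathbb E\nu_2^k\le CM^{1+k/2},\qquad\mathbb E\nu_3^k\le CM^{2+3k/4},$$

$$\mathbb E\omega^h\le CM^{1+3k/4},\qquad\mathbb E\omega'^h\le CM^{3k/4}.$$

Hölder's inequality then gives $\mathbb E(\nu_1\nu_3)^{k/2}\le CM^{1+5k/8}$ and $\mathbb E(\omega'\nu_3)^{k/3}\le CM^{2/3+3k/4}$. Since $\tau_k^{k/2}=M^{1+3k/4}$, the lemma follows.

*Gaussian noise.* We use the standard fact that an $n\times n'$ Gaussian matrix with $n\le n'$ has spectral norm $O(\sqrt{n'})$ in every fixed $L^q$. Up to constants, $\nu_1$ and $\nu_2$ are bounded by the norms of finitely many vectors and matrices, obtained by contracting $\mathcal N$ with columns of the $\mathbf U_r$. The $k$-th powers of their Euclidean and Schatten-$k$ norms have expectations $O(M^{k/2})$ and $O(M^{1+k/2})$.

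Let $\mathbf N_1,\dots,\mathbf N_M$ be the 3-mode slices of $\mathcal N$. Then $\mathbf W_1=\sum_l(\mathbf N_l\mathbf N_l^{\rm T}-M\mathbf I)$. Following [7], put

$$\mathbf H=\sum_l\big(\mathbf N_l\otimes\mathbf N_l-\mathbb E\{\mathbf N_l\otimes\mathbf N_l\}\big).$$

For unit vectors $\mathbf a,\mathbf b$ we have $(\mathbf a\otimes\mathbf a)^{\rm T}\mathbf H(\mathbf b\otimes\mathbf b)=\sum_l(\mathbf a^{\rm T}\mathbf N_l\mathbf b)^2-M$. Hence $\nu_3^2\le M+\|\mathbf H\|$.

Both $\mathbf W_1$ and $\mathbf H$ are sums of $M$ independent centered matrices of norm $O(M)$ in $L^h$. In the expansion of a product of $h$ such sums, only terms in which no index $l$ occurs exactly once have nonzero mean. There are $O(M^{h/2})$ of these. As the matrices have sizes $M$ and $M^2$,

$$\mathbb E\,\mathrm{tr}\,\mathbf W_1^h\le CM^{1+3h/2},\qquad\mathbb E\,\mathrm{tr}(\mathbf H\mathbf H^{\rm T})^{h/2}\le CM^{2+3h/2}.$$

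For a unit vector $\mathbf u$, Jensen's inequality and rotation invariance give $\mathbb E\|\mathbf W_1\mathbf u\|^h\le\mathbb E\,\mathbf u^{\rm T}\mathbf W_1^h\mathbf u\le CM^{3h/2}$. The other modes are identical.

*General noise.* Each quantity was bounded through polynomials of degree $k$. These are $k$-th powers of norms of linear functions of the noise, or $h$-th powers of norms of centered quadratic functions

$$Q(\mathbf n)=\sum_{x,y}\mathbf A_{xy}(n_xn_y-\delta_{xy}).$$

We may therefore assume that the entries $n_x$ are independent.

Multiplying the entries by independent signs $s_x$ costs only a constant factor. For linear functions this is the usual symmetrization. For the off-diagonal part of $Q$, the two-sided decoupling inequality [20, Thm. 3.1.1] and symmetrization give

$$\mathbb E\Big\|\sum_{x\ne y}\mathbf A_{xy}n_xn_y\Big\|^h\le C\,\mathbb E\Big\|\sum_{x\ne y}\mathbf A_{xy}s_xs_yn_xn_y\Big\|^h$$

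in any norm. The diagonal part is the average over the signs of the symmetrized $Q$. So the symmetrized $Q$ controls both parts, and we may assume symmetric entries.

Expand each polynomial into products of at most $k$ factors $n_x^a(n_x^2-1)^b$ with distinct $x$ and $0<a+2b\le k$. Such a factor has mean zero if $a$ is odd or $(a,b)=(0,1)$. Otherwise its mean is bounded, while its Gaussian mean is a positive integer. Termwise comparison thus bounds the expectation by $C$ times its Gaussian value, with the fixed unit vectors replaced by their entrywise absolute values. These are again unit vectors, so the Gaussian bounds apply. ∎

*The bounds used in Theorem 2.* For order $R$, the matrix $\mathbf W_1$ is a sum over $M^{R-2}$ slices of size $M\times M$. The same count gives $\mathbb E\omega^h\le CM^{1+Rh/2}$ and $\mathbb E\omega'^h\le CM^{Rh/2}$.

If $j<R$ or $j$ is even, unfold the $j$ unrestricted modes into an $M^{\lfloor j/2\rfloor}\times M^{\lceil j/2\rceil}$ matrix. Since $\lceil j/2\rceil\le R/2$, its Schatten-$k$ norm gives $\nu_j=O_P(M^{R/4+j/k})$. If $j=R$ is odd, form $\mathbf H$ from $M$ slices of size $n\times n$, with $n=M^{(R-1)/2}$. Then $\mathbb E\|\mathbf H\|^h\le Cn^2(n\sqrt M)^h$, which gives the same bound. The passage from Gaussian to general noise is unchanged.

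## Appendix B: Proof of Lemma 2

By scaling, let $\lambda=1$. Let $\mathbf T_r$ be the factor matrices of $\tilde{\mathcal S}$, with the amplitudes absorbed in $\mathbf T_3$. For this tensor, $\mathbf S(s)=\mathbf T_1\mathrm{Diag}(p_i(s))\mathbf T_2^{\rm T}$, where $p_1,\dots,p_d$ are linearly independent polynomials of degree less than $d$.

The $p_i$ and their Wronskians $\dot p_ip_j-p_i\dot p_j$, for $i<j$, are nonzero. Together they have at most $d(d-1)(2d-1)/2<d^3$ roots. So some $s\in\{1,\dots,d^3\}$ makes $\mathbf S(s)$ invertible and the eigenvalues $\dot p_i(s)/p_i(s)$ distinct.

For this $s$, step 4 is exact on $\tilde{\mathcal S}$. With a local choice of signs and ordering, it is also smooth near $\tilde{\mathcal S}$. The admissible tensors form a compact set, so the radius of the neighborhood and the Lipschitz constant can be chosen uniformly.

This candidate has residual $O(\delta)$. The CP model $\mathcal S'$ of the selected candidate is therefore within $O(\delta)$ of $\tilde{\mathcal S}$. Apply step 4 with the above $s$ to $\mathcal S'$. Its matrix $\mathbf S(s)$ is invertible, so its first two square factor matrices are invertible. The eigenvalues are still distinct, so step 4 returns the factor matrices of $\mathcal S'$, up to scaling and permutation. By the Lipschitz bound, their columns are within angle $O(\delta)$ of those of $\tilde{\mathcal S}$. ∎

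## Appendix C: Proof of Lemma 5

For a vertex set $V$ in a graph, let $\partial V$ be the number of edges leaving $V$. In each color, this number has the parity of $|V|$. Hence $\partial V$ is either zero or at least two.

*Part (i).* Let $V_0\subset\Gamma_0$ and $V_1\subset\Gamma_1$ be the paired vertices. Every loop uses an edge inside $V_0$ and an edge inside $V_1$. There are $(R|\pi|-\partial V_i)/2$ edges inside $V_i$, so

$$\gamma(\pi)\le-\tfrac12\max\{\partial V_0,\partial V_1\}.$$

This is at most $-1$ unless both sets are unions of components. In that case $|\pi|$ is even, so $\gamma(\pi)$ is an integer. It vanishes exactly when every loop uses a single edge on each side, that is, when $\pi$ is an isomorphism.

*Part (ii).* We contract the pairs one at a time and track three quantities. Let $\gamma$ be the exponent of the pairs contracted so far, and let $\chi$ be the number of components of the current graph. A *piece* is a connected component of the subgraph of an original $\Gamma_i$, $i\ge1$, induced on its remaining vertices. Its edges are still present in the current graph. Put

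$$\Phi=\sum_{\text{pieces }P}\Big(\frac{\partial P}2-1\Big),$$

where $\partial P$ is computed in the original $\Gamma_i$. Initially $\gamma=0$, $\Phi=-j$, and $\chi=j+1$.

Consider the contraction of $\{u,v\}$, where $u$ lies in a piece $P$. Suppose that $n$ current edges join $u$ to $v$, that $b$ of the $R$ edges at $u$ are not original edges inside $P$, and that $P-u$ splits into $s$ pieces. Since $v$ comes from a different $\Gamma_i$, the $n$ edges are among these $b$. Then

$$\Delta\gamma=n-\frac R2,\qquad\Delta_u\Phi=\frac{R-2b}2-(s-1),$$

where $\Delta_u\Phi$ is the change caused by removing $u$.

The one or two components containing $u$ and $v$ are replaced by new components. Each of these contains a new edge, and hence a former neighbor of $u$ other than $v$. Such neighbors lie in the $s$ new pieces or at the ends of the other $b-n$ edges. So there are at most $s+b-n$ new components, and $\Delta\chi\le s+b-n-1$. Adding the three changes gives

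$$\Delta\gamma+\Delta_u\Phi+\Delta\chi\le0.\tag{15}$$

The right side improves to $-1$ if $u$ and $v$ were in different components.

First contract one pair joining $\Gamma_0$ to $\Gamma_i$, for each $i=1,\dots,j$. Each of these $j$ pairs joins different components. Next contract all other pairs that meet $\Gamma_0$. At this point, (15) gives

$$\gamma+\Phi+\chi\le1-j.$$

From now on, every piece is a proper subset of a connected graph. So $\partial P\ge2$ and $\Phi\ge0$, and in particular

$$\gamma+\tfrac12\Phi+\chi\le1-j.\tag{16}$$

In each remaining pair, both vertices lie in pieces, which belong to different $\Gamma_i$. Thus $\Delta\Phi=\Delta_u\Phi+\Delta_v\Phi$. Averaging (15) for $u$ and for $v$ shows that (16) is preserved. At the end $\Phi,\chi\ge0$, and therefore $\gamma(\pi)\le1-j$. ∎
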